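# The Sharp Steplength Threshold of Asynchronous Doubly Stochastic Sparse Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

AsyDSSKL (Gu et al. 2018) trains sparse kernel models by asynchronous, variance-reduced updates that sample both data and coordinates. Its convergence theorem requires a steplength that shrinks at least inversely with the epoch length $m$. In this paper, we determine the correct dependence. For the unchanged algorithm in dimension $n$, with a fixed mini-batch size $b$ and delays up to $n$, the threshold for long epochs is of order $b/(L_{nor}\log(m/n))$, where $L_{nor}$ is the smoothness constant of the losses. Below a constant multiple of this value, every epoch is a descent step in expectation. The last iterate then converges at rate $O(1/s)$ in the number $s$ of epochs, and linearly under optimal strong convexity. Above a larger constant multiple, the expected error can grow geometrically for any prescribed number of epochs, even on a strongly convex problem without delays.

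## Introduction

Random features turn kernel learning into a finite sum with many samples and many coordinates, and an $\ell_1$ penalty keeps the predictor small. AsyDSSKL (Gu et al. 2018) solves this problem by combining the stochastic variance reduced gradient method (SVRG) with asynchronous proximal coordinate descent. Each epoch computes one full gradient and then makes $m$ cheap updates. The last iterate serves as both the next snapshot and the output, so its sparsity is not lost to averaging.

However, the known guarantee does not allow an epoch to make much progress. Write the step as $\gamma/L_{\max}$, where $L_{\max}$ is the coordinate Lipschitz constant, and let $\Lambda_{nor}=L_{nor}/L_{\max}$. Condition (10) in Theorem 1 of Gu et al. (2018) contains a quantity $\theta_2\ge m-1$, so it forces

$$\gamma\Lambda_{nor}\le \sqrt n/m. \tag{1}$$

With optimal strong convexity parameter $\ell$, that bound needs $\Omega(\sqrt n L_{nor}/\ell)$ full gradients to fall by a constant factor, whatever the value of $m$. We replace (1) by a logarithmic condition and prove that the logarithm is necessary.

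**Novelties.**

1. We prove both rates of the original theorem when $\gamma\Lambda_{nor}$ is of order $b/\log(m/n)$, with inconsistent reads and delays up to $n$ (Theorem 1). The key step bounds the sampling noise by the progress of the same epoch.
2. We prove a matching lower bound (Theorem 2). The error can be multiplied by $\Omega(\gamma\Lambda_{nor}\log(\gamma m/n)/b)$ per epoch. This fixes the order of the threshold between convergence and geometric growth.

**Notations.**

1. $\|\cdot\|$ is the Euclidean norm and $e_j$ is the $j$-th unit vector.
2. $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$, entrywise for vectors.
3. $\mathrm{prox}_g(x)=\arg\min_y\{g(y)+\frac12\|y-x\|^2\}$.
4. $c$ and $C$ are positive absolute constants that may change between occurrences.

## Related Works

This section reviews the three lines of work closest to our results.

**Asynchronous computation.** Liu and Wright (2015) analyzed proximal coordinate descent with inconsistent reads. Cheung, Cole, and Tao (2021) obtained its sharp delay range by charging delay errors to earlier progress, an idea we also use. Both use exact partial derivatives. Gu, Huo, and Huang (2016) added sampling of the data, with a steplength that again decays at least like $1/m$. Meng et al. (2017) avoid this decay by averaging the snapshot, and they assume strong convexity and $b\ge\Lambda_{nor}$. Momentum improves the dependence on the condition number (Shen et al. 2016; Fang, Huang, and Lin 2018), but it requires different algorithms.

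**Choice of the snapshot.** Constant steplengths are known for SVRG with averaged or randomly timed snapshots (Johnson and Zhang 2013; Xiao and Zhang 2014; Kovalev, Horváth, and Richtárik 2020). For last-iterate snapshots, Tan et al. (2016) use steps of order $\ell/L_{nor}^2$, and Poon, Liang, and Schönlieb (2018) use steps of order $1/(mL_{nor})$.

**Last-iterate analysis.** Our weighted summation is adapted from Shamir and Zhang (2013), Zamani and Glineur (2023), and Liu and Zhou (2024). Attia et al. (2025) and Garrigos et al. (2025) applied this technique to smooth stochastic gradient descent, where logarithmically small steps also appear. Vaidyan, Friedlander, and Alacaoglu (2026) treat the proximal case. Our lower bound defines a convex function from prescribed trajectories. This idea is used in the nonsmooth example of Harvey et al. (2019) and in convex interpolation (Taylor, Hendrickx, and Glineur 2017). Here the losses must be smooth, and all the noise must be generated by the algorithm's own snapshots.

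## Asynchronous Doubly Stochastic Sparse Kernel Learning

We first state the problem and then recall the algorithm.

### Problem Formulation

We minimize

$$P(w)=F(w)+g(w),\qquad F=\frac1l\sum_{i=1}^l f_i,\qquad g(w)=\sum_{j=1}^n g_j(w_j),$$

where each $g_j:\mathbb R\to\mathbb R$ is convex. In sparse kernel learning, $f_i$ is the loss of a random feature model on sample $i$, and $g=\lambda\|\cdot\|_1$.

### AsyDSSKL Algorithm

Let $\eta=\gamma/L_{\max}$. An epoch starts at $x_0=w^s$ and computes $\nabla F(x_0)$. Its updates $t=0,\dots,m-1$ have three steps.

1. **Read:** obtain a possibly inconsistent copy $\widehat x_t$ of the shared vector $x_t$.
2. **Compute:** draw a coordinate $j_t$ and a mini-batch $\mathcal B_t$ of size $b$. Evaluate coordinate $j_t$ of
$$v_t=\frac1b\sum_{i\in\mathcal B_t}\big(\nabla f_i(\widehat x_t)-\nabla f_i(x_0)\big)+\nabla F(x_0).$$
3. **Update:** form $x_{t+1}$ by replacing coordinate $j_t$ of $x_t$ with that of $\bar x_t=\mathrm{prox}_{\eta g}(x_t-\eta v_t)$.

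The epoch returns $w^{s+1}=x_m$.

## Convergence Rate Analysis of AsyDSSKL

We list the assumptions and then state the two bounds. The proofs are in the Appendix.

### Preliminaries

**Convexity:** Let $P^*$ be the optimal value and $\mathrm{dist}(w)$ the distance from $w$ to the solution set.

**Assumption 1.** *Each $f_i$ is convex, and $P$ has a minimizer.*

**Assumption 2 (Optimal strong convexity).** *For some $\ell>0$ and all $w$, $P(w)-P^*\ge\frac\ell2\mathrm{dist}(w)^2$.*

**Lipschitz Smoothness:** The restricted Lipschitz constant of the original analysis is not needed.

**Assumption 3.** *Each $\nabla f_i$ is $L_{nor}$-Lipschitz, and $\|\nabla f_i(w+te_j)-\nabla f_i(w)\|_\infty\le L_{\max}|t|$ for all $w,j,t$.*

**Bound of Delay:** We use the original model and make its independence assumption explicit.

**Assumption 4.** *We have $x_t=\widehat x_t+\sum_{k\in K(t)}(x_{k+1}-x_k)$, where $K(t)\subseteq\{(t-\tau)_+,\dots,t-1\}$ may depend on the past. Given the past and $K(t)$, the coordinate $j_t$ and the $b$ entries of $\mathcal B_t$ are independent and uniform.*

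### Convergence Rate Analysis

**Upper Bound**

**Theorem 1.** *Let Assumptions 1, 3 and 4 hold. Define*

$$\nu=1+\frac\tau n,\qquad H=2+\ln\Big(1+\frac mn\Big),\qquad \beta=\frac{160\,\nu H\gamma\Lambda_{nor}}{b},$$

*and suppose that*

$$\gamma\le\frac14,\qquad \gamma\Lambda_{nor}\sqrt{\frac{\nu\tau}n}\le\frac1{36},\qquad\beta\le1. \tag{2}$$

*Put $Q=n+\tau+\beta(n+\tau+m)$ and $\Psi_0=\frac n{2\eta}\mathrm{dist}(w^0)^2+Q(P(w^0)-P^*)$. Then $\mathbb EP(w^s)$ is nonincreasing in $s$, and*

$$\mathbb EP(w^s)-P^*\le\frac{\Psi_0}{Q+ms}. \tag{3}$$

*If Assumption 2 also holds, then*

$$\mathbb EP(w^s)-P^*\le\frac{\Psi_0}{Q}\Big(1+\frac{m\eta\ell}{n+Q\eta\ell}\Big)^{-s}. \tag{4}$$

**Remark 1.** Replacing $Q$ by $n$ in (3) and (4) gives the two bounds of Gu et al. (2018). The gain lies in the steplength. For example, take $b=1$, $m=nl$, $\tau\le n$ and $\gamma\Lambda_{nor}=1/(320H)$. Then (4) falls by a constant factor within $O\big(n(l+H L_{nor}/\ell)\big)$ partial derivatives of the $f_i$. Under (1), the original bound needs $\Omega(n^{3/2}\,l\,L_{nor}/\ell)$.

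**Lower Bound**

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $k,b,M,S$ be positive integers, and let $0<\gamma\le1$ satisfy $\gamma M\ge C$. There is a strongly convex problem with $g=\lambda\|\cdot\|_1$, $\lambda>0$, that satisfies Assumptions 1–3 with $\Lambda_{nor}=k$, and a nonoptimal point $w^0$, such that AsyDSSKL with $m=Mn$ and no delay obeys*

$$\mathbb EP(w^s)-P^*\ge\Big(\frac{c\,\gamma\Lambda_{nor}\ln(\gamma M)}{b}\Big)^{s}\Big(P(w^0)-P^*+\frac{n\,\mathrm{dist}(w^0)^2}{2\eta m}\Big) \tag{5}$$

*for all $1\le s\le S$.*

**Remark 2 (The threshold).** Fix $b$ and an integer $\Lambda_{nor}$. Let $\tau\le n$, and let the integer $m/n$ be large. If $\gamma\le b/(320\Lambda_{nor}H)$, then (2) holds. If $Cb/(\Lambda_{nor}H)\le\gamma\le1$, then $\gamma M\ge\sqrt M$ and the base in (5) is at least 2. Hence the largest steplength with a uniform convergence guarantee is

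$$\gamma=\Theta\Big(\frac{b}{\Lambda_{nor}\log(m/n)}\Big).$$

**Remark 3.** The problem in Theorem 2 depends on $S$ and has very large $n$ and $l$. Its losses are general smooth convex functions. Particular losses, such as the square loss, may allow larger steps.

## Conclusion

We determined, up to constants, how the steplength of AsyDSSKL must depend on the epoch length for convex losses. The original inverse dependence can be relaxed to an inverse logarithm and no further, and delays up to the dimension cost only a constant factor. Non-convex losses are not covered by these results.

## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *Let $I$ be a fixed set of steps. Suppose that each vector $\Xi_t$ is determined by $\mathcal B_t$ and the past. Then*

$$\mathbb E\Big\|\sum_{t\in I}(\Xi_t)_{j_t}e_{j_t}\Big\|^2\le\frac2n\Big(1+\frac{|I|}n\Big)\sum_{t\in I}\mathbb E\|\Xi_t\|^2.$$

*Proof.* The vectors $(\Xi_t)_{j_t}e_{j_t}-\Xi_t/n$ are martingale differences with second moments at most $\mathbb E\|\Xi_t\|^2/n$. Bound the remaining sum $\sum_t\Xi_t/n$ by Cauchy–Schwarz. ∎

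Fix an epoch and condition on everything before it. Write $L=L_{nor}$, $R=n\nu$, and

$$p_t=\mathbb EP(x_t),\quad d_t=\bar x_t-x_t,\quad A_t=\mathbb E\|d_t\|^2,\quad Z_t=\mathbb E\|x_t-\widehat x_t\|^2,$$

$$V=\max_{t<m}\mathbb E\,\frac1l\sum_i\|\nabla f_i(x_t)-\nabla f_i(x_0)\|^2,\qquad \mathcal N=\frac{2\nu\eta HV}b.$$

Lemma 1, applied to the entrywise absolute values of the $d_k$, gives

$$Z_t\le\frac{2\nu}n\sum_{k=(t-\tau)_+}^{t-1}A_k. \tag{6}$$

**Lemma 2.** *For every fixed $u$ and $1\le t\le m$,*

$$\frac n{2\eta}\big(\mathbb E\|x_t-u\|^2-\|x_0-u\|^2\big)+(R+t-1)(p_t-p_0)+t\big(p_0-P(u)\big)+\frac\nu{16\eta}\sum_{q<t}A_q\le t\mathcal N. \tag{7}$$

*Proof.* Let $W=\mathbb E[\langle v_q,d_q\rangle+g(\bar x_q)-g(x_q)]$. Optimality of the proximal step gives $W\le-A_q/\eta$.

Let $u$ be determined before the draws of step $q$. Convexity and smoothness give

$$\langle\nabla F(\widehat x_q),u-x_q\rangle\le F(u)-F(x_q)+\tfrac L2\|x_q-\widehat x_q\|^2.$$

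The three-point inequality of the proximal step, averaged over the draws, therefore yields

$$\frac n{2\eta}\mathbb E\big(\|x_{q+1}-u\|^2-\|x_q-u\|^2\big)\le-\frac{A_q}{2\eta}-W+\mathbb EP(u)-p_q+\frac L2Z_q. \tag{8}$$

Coordinate smoothness, $\gamma\le1/4$ and Young's inequality give

$$n(p_{q+1}-p_q)\le W+\frac{3A_q}{8\eta}+\eta\,\mathbb E\|\nabla F(x_q)-v_q\|^2. \tag{9}$$

By comparison with the estimator evaluated at $x_q$, the last expectation is at most $2L^2Z_q+2V/b$. Adding $\nu$ times (9) to (8), we get

$$\frac n{2\eta}\mathbb E\big(\|x_{q+1}-u\|^2-\|x_q-u\|^2\big)+R(p_{q+1}-p_q)+p_q-\mathbb EP(u)\le\varepsilon_q, \tag{10}$$

where $\varepsilon_q=(\frac L2+2\nu\eta L^2)Z_q-\frac{\nu A_q}{8\eta}+\mathcal N/H$.

Put $c_q=(R+t-1)/(R+t-1-q)$. Sum (10) over $0\le q<t$ with the fixed point $u$. For each $1\le k<t$, add $c_k-c_{k-1}$ times its sum over $k\le q<t$ with $u=x_k$. The added distance terms telescope to nonnegative numbers. The coefficient of $p_k$ is

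$$(R+t-k)c_{k-1}-(R+t-1-k)c_k=0.$$

So the first three terms of (7) sum to at most $\sum_qc_q\varepsilon_q$.

We have $c_q\le2c_k$ whenever $0\le q-k\le\tau$. Hence (6) gives $\sum c_qZ_q\le(4\nu\tau/n)\sum c_qA_q$. The second condition in (2) implies

$$\Big(\frac L2+2\nu\eta L^2\Big)\frac{4\tau}n\le\frac1{16\eta}.$$

Finally, $c_q\ge1$ and $\sum c_q\le t+t\sum_{i<t}(R+i)^{-1}\le tH$. ∎

**Lemma 3.** *We have $p_m\le p_0$ and $m\mathcal N\le\beta(R+m-1)(p_0-p_m)$.*

*Proof.* Define

$$\mu=\frac{\eta(R+m)}{9n},\quad y=\mathrm{prox}_{\mu P}(x_0),\quad \xi=\frac{x_0-y}\mu\in\partial P(y),\quad G=p_0-P(y)\ge\mu\|\xi\|^2.$$

We first bound $\mathcal N$ in terms of $G$. Let $B(x)=P(x)-P(y)-\langle\xi,x-y\rangle$. Since $\xi-\nabla F(y)\in\partial g(y)$, convexity and smoothness of the $f_i$ give, as in Xiao and Zhang (2014),

$$\frac1l\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2LB(x).$$

Taking $u=x_0$ in (7) gives $p_t-p_0+\mathbb E\|x_t-x_0\|^2/(18\mu)\le\mathcal N$. By Young's inequality,

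$$\mathbb EB(x_t)=B(x_0)+p_t-p_0-\mathbb E\langle\xi,x_t-x_0\rangle\le B(x_0)+\mathcal N+\tfrac92\mu\|\xi\|^2.$$

As $B(x_0)=G-\mu\|\xi\|^2$, we obtain $V\le4L(\frac92G+\mathcal N)$. Thus $\mathcal N\le\frac\beta{20}(\frac92G+\mathcal N)$, which gives $\mathcal N\le\beta G/4$.

We next bound the progress from below. Let $r=\|x_0-y\|$. Then

$$r^2-\mathbb E\|x_m-y\|^2\le2r\|\mathbb Ex_m-x_0\|\le\frac{2r}n\Big(m\sum_qA_q\Big)^{1/2}.$$

The left side is also at most $r^2$. Therefore

$$\frac n{2\eta}\big(r^2-\mathbb E\|x_m-y\|^2\big)-\frac\nu{16\eta}\sum_qA_q\le\frac{nr^2}{2\eta}\min\Big\{1,\frac{8m}R\Big\}\le\frac{mr^2}{2\mu}\le\frac{mG}2.$$

Now (7) with $u=y$ and $t=m$ gives $(R+m-1)(p_0-p_m)\ge mG/4$. Both claims follow. ∎

*Proof of Theorem 1.* In (7), take $t=m$ and let $u$ be the solution nearest to $x_0$. Apply Lemma 3 and take full expectations. With $\Delta_s=\mathbb EP(w^s)-P^*$ and $\Psi_s=\frac n{2\eta}\mathbb E\,\mathrm{dist}(w^s)^2+Q\Delta_s$, this gives

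$$\Psi_{s+1}+m\Delta_{s+1}\le\Psi_s,\qquad\Delta_{s+1}\le\Delta_s.$$

Summation proves (3). Under Assumption 2, $\Psi_s\le(Q+n/(\eta\ell))\Delta_s$, which proves (4). ∎

### B. Proof of Theorem 2

The problem has one layer of variables per epoch. As a layer relaxes from a bad snapshot, it generates sampling noise. This noise drives the next layer to a bad point exactly when the epoch ends. We first prescribe trajectories, then build convex functions that follow them, and finally connect the layers.

Symbols introduced below are local to this part. We take $\eta=1$ and set

$$T=kbM,\quad\kappa=\frac{8kb}\gamma,\quad U=\frac T\kappa=\frac{\gamma M}8,\quad K=\ln U,\quad J=kl.$$

We may assume that $U$ exceeds a large absolute constant. The sample size $l$ is chosen last.

#### Prescribed Trajectories

Fix an integer $N\in[TU^{-1/10},T]$, so that $N^2\ge T$. For real $t\in[0,T+1)$, let

$$D(t)=T+N+1-t,\qquad \varphi(t)=\ln\frac{D(0)}{D(t)}.$$

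A *word* is a list $\omega_1,\dots,\omega_T$ of distinct elements of $\{1,\dots,J\}$, extended by dummy symbols $\omega_i=i$ for $-N<i\le0$. Symbol $\omega_i$ arrives at time $i$. Let $\mathcal A$ be the set of symbols that have arrived by time $t$. Define a vector $r$ by $r_{\omega_i}=\min\{1,(t-i)/N\}$ on $\mathcal A$ and by zero elsewhere. A symbol $i\in\mathcal A$ is *young* if $r_i<1$. There are $N$ young symbols, with one value of $r$ in each interval $[j/N,(j+1)/N)$, $0\le j<N$.

In Lemmas 4 and 5, primes refer to an arbitrary second word and time, and dots are right time derivatives. Put $\sigma=\varphi'-\varphi$.

Let $\alpha=10^{-4}$, $a=60\pi\alpha^2$, and

$$\Pi_\theta(z)=\sin(2\pi z-\theta)-4\sin(4\pi z-\theta)+3\sin(6\pi z-\theta),$$

$$Y_\theta(z)=\tfrac12(1-z)(2-z)+\alpha\Pi_\theta(z).$$

On $[0,1]$, the function $Y_\theta$ is convex and decreases from 1 to 0 with slope below $-1/3$. Given a phase $\theta(t)$, let $y_i=Y_{\theta(t)}(r_i)$ on $\mathcal A$ and $y_i=0$ elsewhere.

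**Lemma 4.** *If $|\dot\theta|\le36/D$, then $-C/N\le\dot y_i\le-1/(4N)$ for young symbols, $\dot y_i=0$ for all others, and*

$$\langle\dot y,y'-y\rangle\ge-a\sin(\theta'-\theta)-CN/D.$$

*Proof.* For a young symbol, $\dot y_i=\partial_zY_\theta(r_i)/N$ up to an error of at most $288\alpha/D$. This proves the first claim. The errors change the inner product by at most $CN/D$.

Both $-\partial_zY_\theta$ and $Y_{\theta'}$ are nonnegative and decreasing. By the rearrangement inequality, the main term is smallest when the two lists of young symbols agree in order of age. Up to $C/N\le CN/D$, it then equals $\int_0^1\partial_zY_\theta\,(Y_{\theta'}-Y_\theta)\,dz$. Every $\Pi_\theta$ is orthogonal to $1$ and $z$, and

$$\int_0^1\partial_z\Pi_\theta\,\Pi_{\theta'}\,dz=-60\pi\sin(\theta'-\theta).$$

The claim follows. ∎

The next path acts as a clock, because it separates states at different times whatever their words are.

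**Lemma 5.** *There is a Hilbert space with orthonormal vectors $e_1,\dots,e_J$, and a path $v$ for each word, with $v(0)=0$, $\|v\|^2\le CT$ and $\|\dot v\|^2\le C/N$. The path jumps by $e_{\omega_i}$ at time $i\ge1$ and is otherwise continuous. The components of $\dot v$ along $e_1,\dots,e_J$ are nonpositive and vanish outside the word. For an absolute constant $c_1\in(0,1]$,*

$$\langle\dot v,v'-v\rangle\ge c_1\big(\sigma_-^2+\min\{\sigma^2,1\}\big)-CN/D. \tag{11}$$

*Proof.* We use three orthogonal blocks. Let $X$ be the fraction of young symbols that lie outside $\mathcal A'$.

*First block.* Take $\frac12(\mathbf 1_{\mathcal A}+y)$ with $\theta=36\varphi$. By Lemma 4, it contributes at least

$$\frac X{16}-\frac a4\sin(36\sigma)-\frac{CN}D \tag{12}$$

to the left side of (11).

*Second block.* Let $\Phi$ be a Gaussian feature map, so that $\langle\Phi(r),\Phi(r')\rangle=e^{-\|r-r'\|^2}$. Let $z$ be the $L^2$ function $\lambda\mapsto De^{-\lambda D}\Phi(10\sqrt\lambda\,r)$ on $(0,\infty)$. With $d_0=100\|r-r'\|^2$,

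$$\langle z,z'\rangle=\frac{DD'}{D+D'+d_0}.$$

Hence $\|z\|^2=D/2$. Differentiating this kernel gives $\|\dot z\|^2\le C/N$ and

$$\langle\dot z,z'-z\rangle=\frac14-\frac{D'(D'+d_0)}{(D+D'+d_0)^2}-\frac{200DD'}{(D+D'+d_0)^2}\langle\dot r,r-r'\rangle. \tag{13}$$

Here $\langle\dot r,r-r'\rangle\le X+1/N$. Indeed, replacing $r'$ by 1 outside $\mathcal A'$ lowers this product by $X$. After that, any $N$ entries of $r'$ sum to at least $(N-1)/2$, while the young entries of $r$ sum to at most $(N+1)/2$.

At least $|t-t'|-N-1$ symbols have value 1 in the later of $r,r'$ and value 0 in the earlier. So $d:=d_0+200N\ge100|D-D'|$. Replacing $d_0$ by $d$ in the second term of (13) costs at most $CN/D$. Set

$$p=\frac d{D+D'+d},\qquad\mu=\frac{D-D'}{D+D'+d},\qquad\mu_0=\tanh\frac\sigma2.$$

Then $\mu=(1-p)\mu_0$, $|\mu|\le p/100$ and $|\mu_0|\le2p$. The first two terms of (13) become $\mu/2+(p^2-\mu^2)/4$. Thus

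$$\langle\dot z,z'-z\rangle\ge\frac\mu2+\frac{p^2}5-50X-\frac{CN}D. \tag{14}$$

*Third block.* The function $\mathsf k(\sigma)=2e^{-|\sigma|/2}-e^{-|\sigma|/4}$ has a nonnegative Fourier transform. So there is a continuous curve $\mathbf a$ of unit vectors with $\langle\mathbf a(\varphi),\mathbf a(\varphi')\rangle=\mathsf k(\sigma)$. Let $u(0)=0$ and $\dot u=D^{-1/2}\mathbf a(\varphi)$. Then

$$\langle\dot u,u'-u\rangle=\int_0^\sigma e^{-x/2}\mathsf k(x)\,dx.$$

This equals $\sigma+O(\sigma^2)$ near zero, is bounded for $\sigma>0$, and is at least $\sigma+\sigma^2/8$ for $\sigma<0$. Consequently

$$\langle\dot u,u'-u\rangle\ge2\mu_0-C\mu_0^2+\frac{\sigma_-^2}{16}\ge2\mu-C_1p^2+\frac{\sigma_-^2}{16} \tag{15}$$

for an absolute constant $C_1\ge1$.

*Combination.* We claim that

$$\Big|\mu-\frac{\sin(36\sigma)}{72}\Big|\le\frac{p^2}{10}. \tag{16}$$

For $p\ge1/2$, the left side is at most $1/100+1/72\le1/40$. For $p<1/2$, we have $|\mu_0|\le p/50$, $|\sigma/2-\mu_0|\le\mu_0^2$ and $|\sigma|\le3|\mu_0|$. Since $|\sin x-x|\le x^2/2$, the left side is then at most $p|\mu_0|+82\mu_0^2\le p^2/10$.

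Let $\beta_0=1/(20C_1)$ and $\epsilon=18a/(\frac12+2\beta_0)\le1/800$. Take

$$v=\big(\tfrac12(\mathbf 1_{\mathcal A}+y),\ \sqrt\epsilon\,z,\ \sqrt{\epsilon\beta_0}\,u\big),$$

translated by its initial value, which does not depend on the word. By (12) and (14)–(16), the left side of (11) is at least $\epsilon(p^2/20+\beta_0\sigma_-^2/16)-CN/D$. Since $p\ge|\mu_0|/2$, this proves (11). The other properties hold block by block. ∎

#### Convex Modules

A *module* is a convex function $\psi^\circ\ge0$ with $\psi^\circ(0)=0$, together with a threshold $\vartheta>0$ and a width $\varpi>0$. It has one or two *inputs*, which are sets of $J$ coordinates in which $\psi^\circ$ is nondecreasing. With $c_2=\sqrt{c_1/2}$ and $\epsilon_0=c_2/7$, define

$$A(z)=\min\Big\{1,\frac{(z-\vartheta)_+}\varpi\Big\},\qquad\Gamma(z)=\epsilon_0\int_{-\infty}^zA,\qquad\Upsilon(z)=z+\Gamma(z),$$

$$\widetilde\psi(x)=\min_{z}\Big\{\psi^\circ(z)+\frac{\|x-z\|^2}{2\kappa}\Big\},\qquad\psi=\Upsilon\circ\widetilde\psi.$$

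The *output* of the module at $x$ is $A(\widetilde\psi(x))$.

We use modules $j=0,\dots,I$, where $I=\lceil\log_{32}K\rceil$. Module $j$ has $N=N_j$, where

$$N_j=\big\lceil T e^{-(2-2^{-j})K/20}\big\rceil\qquad(j\ge-1).$$

For a suitable $G=CN^{-1/2}$, the functions $\psi^\circ$ and $\psi$ below are $G$-Lipschitz, and all prescribed velocities have norm at most $G$. Note that $\kappa G^2\le CU^{-9/10}$. The Moreau envelope $\widetilde\psi$ is convex, nonnegative, $1/\kappa$-smooth and nondecreasing in the inputs. It lies between $\psi^\circ-\kappa G^2/2$ and $\psi^\circ$.

**Module $I$** has a single *power input* $y\in\mathbb R^J$. It is given by $\psi^\circ(y)=\|y_+\|/(4\sqrt N)$ and $\vartheta=\varpi=1/20$.

**Module $j<I$** has variables $x=(v,y)$. Put

$$\delta=2^{-j}\ge K^{-1/5},\qquad\theta(t)=\ln\cosh\big(c_2\delta(\varphi(t)-1)_+\big),\qquad\phi_t=a\,\theta(t),$$

$$\varpi=ac_2\delta^2K/1000,\qquad\vartheta=\phi_T-4\varpi.$$

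Then $\varpi\ge cK^{3/5}\ge1/\delta$. Let $t_*$ be the last integer with $\varphi(t_*)\le\varphi(T)-\delta K/100$. Since $\varphi(T)\ge K/20-2$ and $x-1\le\ln\cosh x\le x$ for $x\ge0$,

$$0\le\phi_{t_*}\le\vartheta-\varpi,\qquad T-t_*\le CNe^{\delta K/100}. \tag{17}$$

For any two words, take the path $v$ of Lemma 5 for the first. Take the path $y$ of Lemma 4, with the phase just defined, for the second. For integers $0\le t\le T$, set

$$x_t=(v_t,y_t)=(\delta v(t),y(t)),\qquad g_t=(g_t^v,g_t^y)=-\int_t^{t+1}(\delta\dot v,\dot y).$$

There are finitely many of these vectors. We therefore restrict $v$ to a finite-dimensional space with an orthonormal basis that starts with $e_1,\dots,e_J$. These coordinates form the *clock input*. Coordinates $1,\dots,J$ of $y$ form the *power input*.

With $\zeta_t=CN/D(t)$, define

$$\mathsf L_t(v)=\max_{\text{words}}\langle g^v_t,v-v_t\rangle-\zeta_t,$$

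$$\mathsf H_t(y)=\max\Big\{\frac{\|y_+\|}{\sqrt N}-2,\ \max_{\text{words}}\langle g^y_t,y_+-y_t\rangle-\zeta_t\Big\}.$$

Both are convex, the second because $g_t^y\ge0$. Integrate Lemmas 4 and 5 over $[t,t+1)$. On this interval the state moves by at most $G$, the value of $\varphi$ rises by $O(1/D)$, and $\sigma_-$ does not decrease. Also $\|y_{t'}\|^2\le N$. So for a large enough constant in $\zeta_t$, and for all words and integer times,

$$\mathsf L_t(v_{t'})\le-c_1\delta^2\big(\sigma_-^2+\min\{\sigma^2,1\}\big),\qquad\mathsf H_t(y_{t'})\le a\sin\xi, \tag{18}$$

where $\sigma=\varphi(t')-\varphi(t)$ and $\xi=\theta(t')-\theta(t)$.

Let $\widetilde\phi_t=\Upsilon^{-1}(\phi_t)$ and $\lambda_t=1/\Upsilon'(\widetilde\phi_t)\in[\frac12,1]$. The module is defined by

$$\widehat{\mathsf L}=\max\{0,\max_{t\le T/2}\mathsf L_t\},\qquad\widehat{\mathsf H}=\max\{0,\max_t(\lambda_t\mathsf H_t-\phi_t)\},$$

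$$\psi^\circ(v,y)=\max\Big\{\widehat{\mathsf L}(v)+\widehat{\mathsf H}(y),\ \max_t\big[\widetilde\phi_t+\lambda_t(\mathsf L_t(v)+\mathsf H_t(y))\big]\Big\}.$$

**Lemma 6.** *For $j<I$ we have $\psi^\circ(0)=0$. Let $\bar x_t=(\bar v_t,\bar y_t)$ be $x_t$ plus any nonpositive vector supported on input coordinates outside the respective words. Put $\bar\zeta_t=2\zeta_t+2\kappa G^2$. Then, for all $x=(v,y)$,*

$$\psi(\bar x_t)\le\phi_t,\qquad\psi(x)\ge\phi_t+\langle g_t,x-\bar x_t\rangle-\bar\zeta_t, \tag{19}$$

$$\langle\nabla\psi(x)-g_t,\,x-\bar x_t\rangle\ge-\bar\zeta_t, \tag{20}$$

$$\langle\nabla_v\psi(x)-g_t^v,\,v-\bar v_t\rangle\ge-\bar\zeta_t\quad\text{if }t\le T/2. \tag{21}$$

*Proof.* We first show that $\psi^\circ(x_{t'})\le\widetilde\phi_{t'}$. By (18), $\widehat{\mathsf L}(v_{t'})=0$ and $\widehat{\mathsf H}(y_{t'})\le a\min\{\theta(t'),1\}\le\widetilde\phi_{t'}$. For the other pieces, write

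$$\lambda_t^{-1}(\widetilde\phi_{t'}-\widetilde\phi_t)=a\xi-B.$$

Here $B$ is a Bregman divergence of $\Upsilon$. Since $1\le\Upsilon'\le1+\epsilon_0$ and $\Upsilon''\le\epsilon_0\delta$, we have $B\le\epsilon_0a\min\{|\xi|,\delta\xi^2\}$. By (18), it suffices to show

$$B\le a(\xi-\sin\xi)+c_1\delta^2\big(\sigma_-^2+\min\{\sigma^2,1\}\big).$$

Recall that $|\xi|\le c_2\delta|\sigma|$. If $\sigma\le1$ or $|\xi|\le c_2\delta$, the last term is at least $2\xi^2$, which suffices. Otherwise $\xi>c_2\delta$, and $B\le\frac a7\min\{\xi,\xi^3\}\le a(\xi-\sin\xi)$.

Monotonicity in the inputs now gives the first part of (19). The second part follows from the tangent inequality for $\Upsilon$ at $\widetilde\phi_t$, because $g_t$ is orthogonal to $\bar x_t-x_t$. Together with convexity, (19) implies (20).

Next let $t'\le T/2$. Then $\varphi(t')<1$, so $2\phi_t\le\frac12c_1\delta^2\sigma_-^2$ for every $t$. By (18), $\psi^\circ(v_{t'},y)=\widehat{\mathsf H}(y)$ for every $y$. In particular $\psi^\circ(0)=\widehat{\mathsf H}(0)=0$. Moreover,

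$$\langle\nabla_v\widetilde\psi(x),v-\bar v_{t'}\rangle\ge\widetilde\psi(v,y)-\widetilde\psi(\bar v_{t'},y)\ge\widehat{\mathsf L}(v)-\kappa G^2.$$

Multiply by $\Upsilon'(\widetilde\psi(x))\in[1,2]$ and use $\widehat{\mathsf L}\ge\max\{0,\mathsf L_{t'}\}$ to obtain (21). ∎

In every module, $\psi^\circ$ depends on $y$ only through $y_+$ and is nondecreasing in it. Hence $\nabla_y\psi$ is nonnegative and vanishes on the nonpositive entries of $y$. Comparing each piece of $\psi^\circ$ at $y$ and at $y-y_+$, and using convexity of $\widetilde\psi$, also gives

$$\langle\nabla_y\psi(x),y_+\rangle\ge\frac{\|y_+\|}{4\sqrt N}-3. \tag{22}$$

#### Driven Modules

Let the total dimension $n$ be a multiple of $kb$, and call $h=n/(kb)$ steps one unit of time. An epoch then lasts $T$ units. Split each input into $l$ groups $\mathcal I_1,\dots,\mathcal I_l$ of size $k$.

At each step, draw a coordinate and a mini-batch as in AsyDSSKL. A drawn input coordinate receives one *hit* for each index $i$ in the mini-batch such that $\mathcal I_i$ contains it. For $l\ge b$, the number of hits on one input in one step has mean $1/h$ and second moment at most $2/h$.

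In a *driven* module, the drawn coordinate moves by the corresponding entry of $-kb\nabla\psi(x)$. Each hit also adds the current *signal* of that input, multiplied by $\delta$ on a clock input. Signals are numbers in $[-1,1]$ determined by the past. The function $kb\,\psi$ is 1-smooth, so $\psi$ never increases while the signals are nonpositive.

A module is *idle* if its state is nonpositive and supported on input coordinates that were hit earlier. Then $\psi$ and $\nabla\psi$ vanish, so it stays idle under nonpositive signals. Module $j$ is *charged* at $x$ if its output is 1 and some point $z$ satisfies

$$\psi(z)\le\vartheta-\varpi,\qquad\|x-z\|^2\le N_{j-1}/K.$$

Let $\mathcal D$ be the event that, during $S$ epochs, no coordinate is hit twice and every input keeps at least $T$ coordinates unhit. For a fixed number of modules, $\Pr(\mathcal D)\to1$ as $l\to\infty$.

**Lemma 7.** *Condition on the past at the start of an epoch.*

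1. *If module $j$ is charged and receives zero signals, its output is zero from time $N_{j-1}/4$ on, except with probability $C/K$.*
2. *Suppose that module $j$ is idle and its signals lie in $[0,1]$. Outside an event of probability $1/K$, the following holds on $\mathcal D$. If the power signal is 1 from time $T/4$ on, and the clock signal (when present) is 1 from time $N_j$ on, then the module is charged at time $T$.*

*Proof.* For the first part, let $V=\frac12\|x-z\|^2+kb\,\psi(x)$. By smoothness and convexity, its conditional drift per step is at most $-(\psi(x)-\psi(z))/h$. This is at most $-\varpi/h$ while the output is positive. Initially $V\le CN_{j-1}/K$, because $\psi(x)\le K+G\|x-z\|$ and $kb\le\kappa$. Optional stopping and Markov's inequality bound the time at which the output reaches zero. It stays zero because $\psi$ does not increase.

For the second part, write $x^{(q)}$ for the state after $q$ steps. The sum of the gradient moves equals $-\frac1h\sum_{i<q}\nabla\psi(x^{(i)})$ plus a martingale with second moment at most $T\kappa G^2$. By Doob's inequality, except with probability $CU^{-1/5}$, the following hold for all $q\le m$:

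- the squared norm of this martingale is at most $TU^{-2/5}$;
- the hit count of each input is within $TU^{-2/5}$ of $q/h$.

We work on this event and on $\mathcal D$.

*The power block stays small.* Its entries are at most 1 and vanish on unhit coordinates. Let $d\ge0$ be the size of the gradient move on a drawn entry $y_i$. In that step, $\|y_+\|^2$ grows by at most

$$(\text{number of hits})-2\min\{(y_i)_+,1\}\,d+d^2.$$

By (22), the first two terms together have nonpositive conditional mean once $\|y_+\|\ge14\sqrt N$. Their martingale part has total variance at most $CT$, and $\mathbb E\sum d^2\le T\kappa G^2$. Except with probability $CU^{-4/5}$, both that martingale and $\sum d^2$ stay within $N$ of zero. Summing from the last step at which $\|y_+\|\le14\sqrt N$ shows that

$$\|y_+\|^2\le CN\quad\text{throughout the epoch.} \tag{23}$$

*Module $I$.* As $U\to\infty$, the last $N$ time units contain $(1+o(1))N$ unit jumps, each on a coordinate that was zero. The gradient moves in this period have total norm at most $(\frac12+o(1))\sqrt N$. Hence $\widetilde\psi\ge\frac18-o(1)$ at time $T$, and the output is 1. By (23), the point $z=y-y_+$ shows that the module is charged.

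*Modules $j<I$.* We use a discrete form of the comparison estimate of Tanaka (1979). Suppose that

$$d_q=d_*-\frac1h\sum_{q_0\le i<q}u_i+E_q,\qquad\|u_q\|\le2G,\qquad\langle u_q,d_q\rangle\ge-\bar\zeta_{\lfloor q/h\rfloor}.$$

Expanding $\|d_{q+1}-E_{q+1}\|^2$ and summing gives

$$\|d_q-E_q\|^2\le\|d_*\|^2+\frac1h\sum_{q_0\le i<q}\big(2\bar\zeta_{\lfloor i/h\rfloor}+4G\|E_i\|+4G^2\big). \tag{24}$$

We take $d_q$ to be the actual state minus the prescribed state at time $\lfloor q/h\rfloor$, and $u_q$ to be the corresponding difference of gradients. The martingale, the discrepancy in hit counts and the rounding of time contribute at most $C\sqrt T\,U^{-1/5}$ to $\|E_q\|$. Their total effect in (24) is at most $CTU^{-3/20}\le CN$. Also $T\kappa G^2+TG^2\le CN$.

First apply (24) to the block $v$ alone, up to time $t_0=\lfloor T/2\rfloor$, using (21). Its word lists the first $T$ clock hits of the epoch, padded with never-hit coordinates if necessary. The shift in Lemma 6 is the initial idle state of this block. Signals below 1 cause a shortfall of squared norm at most $2N$, which is constant after time $N$. We put its final value into $d_*$. The remainder enters $E_q$ only before time $N$ and costs $CGN\sqrt N\le CN$. Since $\sum_{t\le t_0}\zeta_t\le CN$, we get $\|v-\bar v_{t_0}\|^2\le CN$ at time $t_0$.

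Then apply (24) to both blocks from time $t_0$ on, using (20). The power word has never-hit coordinates in its first $t_0$ places. These are followed by the later power hits, again padded if necessary. Its shift is $y-y_+$ at time $t_0$. By (23), the initial squared error is at most $CN$. Since $\sum_t\zeta_t\le CNK$,

$$\|x^{(m)}-\bar x_T\|^2\le CNK.$$

By (19), $\psi(x^{(m)})\ge\phi_T-C\sqrt K\ge\vartheta+2\varpi$, so the output is 1. Finally, take $z=\bar x_{t_*}$. By (17) and (19), $\psi(z)\le\vartheta-\varpi$, and

$$\|x^{(m)}-z\|^2\le C\big(NK+(T-t_*)+G^2(T-t_*)^2\big)\le CNe^{\delta K/50}\le N_{j-1}/K.\qquad∎$$

#### Connecting the Layers

*Proof of Theorem 2.* Take layers $s=0,\dots,S$, each with a copy of modules $0,\dots,I$. Add unused coordinates so that $kb$ divides $n$. Let $\chi=\gamma k/b$ and $\rho=c_3\chi K$, where $c_3$ is a small absolute constant. Module $j$ of layer $s$ occupies the block $\varsigma x$ of $w$, where

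$$\varsigma^2=\rho^s8^{-j}\quad(j<I),\qquad\varsigma^2=\rho^s\quad(j=I).$$

Module 0 feeds every power input of the next layer. Module $j\ge1$ feeds the clock input of module $j-1$ of the next layer. For an input $e$, let $\iota_e$ be its jump size in the variable $w$. In terms of the receiving module, this is $\varsigma$ for a power input and $\delta\varsigma$ for a clock input. Every feeding module satisfies

$$\sum_{e\text{ fed by it}}\iota_e^2\le\tfrac14\epsilon_0\chi\varpi\varsigma^2. \tag{25}$$

Indeed, the left side divided by $\varsigma^2$ is at most $3\rho$ for $j=0$, equals $32\rho\,4^{-j}$ for $0<j<I$, and is at most $32\rho/K$ for $j=I$.

*The losses.* For each module, set

$$\Lambda_i(w)=\frac1{k\epsilon_0\varsigma^2}\sum_{e\text{ fed by it}}\iota_e\sum_{p\in\mathcal I_i}w_{e,p},$$

where $w_{e,p}$ is coordinate $p$ of input $e$. Define

$$f_i(w)=kb\sum_{\text{modules}}\varsigma^2\Big[\widetilde\psi(x)+\Gamma\big(\widetilde\psi(x)+\Lambda_i(w)\big)\Big],$$

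and take $g=0$ for now. Each $f_i$ is convex and nonnegative, with $f_i(0)=0$.

Almost everywhere, the Hessian of $f_i$ is bounded above by $3kb/\kappa=3\gamma/8$ times the identity, plus the rank-one matrices $2kb\varsigma^2\epsilon_0\varpi^{-1}\nabla\Lambda_i\nabla\Lambda_i^\top$. These matrices have disjoint supports. By (25), their diagonal entries are at most $\gamma/2$ and their norms are at most $k\gamma/2$. So Assumption 3 holds, with room to spare, for $L_{\max}=\gamma$ and $L_{nor}=k\gamma$. This agrees with $\eta=1$.

*The starting point.* In layer 0, put each module $j<I$ at a prescribed state $x_T$ and module $I$ at $\sqrt{N_I}\,e_1$. All of them are charged. Set the other layers to zero. Since $\phi_T\le K$ and $\|x_T\|^2\le CT$,

$$P(w^0)+\frac n{2m}\|w^0\|^2\le CkbK. \tag{26}$$

*An auxiliary process.* Drive all modules as above. Let each signal be the feeding module's output at the snapshot minus its current output. The signals of layer 0 are zero.

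Let $\mathcal E_s$ be the following event at snapshot $s$: earlier layers have zero outputs, layer $s$ is charged, and later layers are idle. On $\mathcal E_s$, all signals in the next epoch are nonpositive except those entering layer $s+1$. Thus earlier layers keep zero outputs, layer $s$ receives zero signals, and the layers after $s+1$ stay idle. The first part of Lemma 7 supplies the signals required by its second part. Since $C(I+1)/K\le1/2$,

$$\Pr(\mathcal E_{s+1})\ge\tfrac12\Pr(\mathcal E_s)-\Pr(\mathcal D^c).$$

For large $l$, it follows that $\Pr(\mathcal E_s)\ge2^{-s-1}$ for all $s\le S$. On $\mathcal E_s$, module 0 of layer $s$ has $\widetilde\psi\ge\varpi\ge cK$.

*Comparison with AsyDSSKL.* Run both processes with the same draws. Let $C_*$ denote constants independent of $l$ and $n$. The auxiliary update vectors are bounded by $C_*$, so Lemma 1 gives $\mathbb E\|w\|^2\le C_*$ along the auxiliary process.

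Evaluate the SVRG direction at the auxiliary iterate and snapshot. It becomes the auxiliary direction after two changes:

- replace each $\Lambda_i$ by zero inside $\Gamma'$;
- drop the full-gradient terms $(b\iota_eA/l)\mathbf 1$ on the inputs.

Both changes have mean square at most $C_*/l$, because $\frac1l\sum_i\Lambda_i(w)^2\le C_*\|w\|^2/l$ and $J=kl$. The SVRG direction is Lipschitz in the iterate and in the snapshot. Let $\mathsf e_q$ be the largest mean squared distance between the two processes up to step $q$. Lemma 1 gives

$$\mathsf e_q\le\frac{C_*}n\sum_{i<q}\Big(\mathsf e_i+\frac1l\Big)\qquad(q\le SMn).$$

By Gronwall's inequality, $\mathsf e_q\le C_*/l$.

For every module, $P\ge kb\varsigma^2\widetilde\psi$, and $\widetilde\psi$ is $G$-Lipschitz. For large $l$, AsyDSSKL therefore satisfies

$$\mathbb EP(w^s)\ge c\,kbK(\rho/2)^s\qquad(1\le s\le S).$$

Together with (26), this gives (5).

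Finally, add $\frac\ell2\|w\|^2$ to every $f_i$ and take $g=\lambda\|w\|_1$. The unique minimizer is then zero. There are finitely many sample paths, and each depends continuously on $(\ell,\lambda)$. For small $\ell,\lambda>0$, both Assumption 3 and (5) persist, after decreasing $c$. ∎
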